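\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Lin}{Lin}

\title{\bfseries Almost Sure Avoidance of Interior Traps in\\ Multi-Product Pricing without Exploration}
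\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that greedy iterated least squares, used to price two or more products under linear demand with Gaussian noise, almost surely avoids incomplete learning in the interior of the price set. For almost every demand model the estimates converge, and their limit is either the true model or a model with an optimal price on the boundary. If the true optimum is interior, a single initial batch of $N$ test prices makes the second outcome exponentially unlikely in $N$. This reverses the known picture for one product. As far as we know, it is the first consistency result for greedy pricing in this model. We also show that learning is slow: the regret is sublinear, but it is not $O(T^{1-\eps})$ for any $\eps>0$.
\end{abstract}

\section{Introduction}

A seller who does not know the demand can fit it by least squares, charge the prices that are optimal for the fit, and repeat. This rule is called greedy, myopic, or certainty-equivalent pricing, and it is one of the oldest examples of learning while optimizing. The basic question about it is whether it learns. Once the prices settle, new data confirm the fitted demand at those prices and say nothing about its slopes. There is therefore a continuum of wrong models that confirm themselves. Convergence to one of them is known as \emph{incomplete learning}, and it is the standard argument for deliberate exploration.

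With one product, incomplete learning does occur. With several products, the policies that come with guarantees force the prices to disperse, and to our knowledge the behavior of the greedy rule itself has remained open. We show that it is qualitatively different. With at least two products, the greedy rule almost surely escapes every wrong model whose optimal prices are interior. No covariates, inventory effects, or added perturbations are involved. We also show that the rule stalls for very long periods, so exploration remains necessary for this rule to learn at any polynomial rate.

\subsection{Related work}

Iterated least squares was studied numerically by \citet{anderson1976}, and \citet{lai1982} proved that it can stick at the boundary of the action set with positive probability. \citet{boerzwart2014} established this failure for single-product pricing, and \citet{keskin2018} studied incomplete learning for a wider class of certainty-equivalent rules. For several products, \citet{keskin2014} and \citet{boer2014} obtained consistency and regret bounds by forcing the smallest eigenvalue of the design matrix to grow. Greedy rules are known to succeed when something else varies the data, such as diverse contexts \citep{bastani2021} or a changing inventory \citep{boerzwart2015}.

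The closest work is that of \citet{kaji2026a,kaji2026b}. They consider a scalar action and a scalar outcome with unknown intercept and slope, under smooth decision rules and under optimal ones. They show that, for almost all regular parameters, the slope estimate converges to a wrong value with probability one. Incomplete learning in one dimension is thus more than a boundary effect. Our result shows that for greedy pricing in every higher dimension it is only a boundary effect.

Our method comes from the almost sure avoidance of saddle points by stochastic approximation \citep{pemantle1990,benaim1999,mertikopoulos2020}, in the form developed by \citet{liu2023}. They use a separate convergence theorem to localize the process, so that only local bounds are needed. They pass to an auxiliary sequence with simpler increments, and then combine a convex distance function with excitation of the noise to force an exit. We follow this plan, with convergence supplied by the Bayesian embedding of \citet{sternby1977}, \citet{rootzen1984}, and \citet{kumar1990}. Two hypotheses of the saddle theory are missing here. There is no repelling drift, because the estimates form a martingale. There is also no excitation assumption, and the excitation that we derive in its place vanishes on a family of traps that needs a second argument.

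\section{Problem formulation and assumptions}

\subsection{Pricing problem setup}

There are $n$ products. A demand model is a matrix $\theta=[a,\ B]\in\Real^{n\times(n+1)}$. At the price vector $p$, it predicts the demand $a+Bp=\theta z(p)$, where $z(p)=(1,p)\in\Real^{n+1}$, and the revenue
\[
r(p;\theta)=p^\top(a+Bp)=a^\top p-\tfrac12p^\top G(\theta)p,\qquad G(\theta)=-(B+B^\top).
\]

\begin{assumption}[Price set]\label{as:price}
Prices are chosen from a compact convex set $\D\subset\Real^n$ that has nonempty interior and does not contain the origin.
\end{assumption}

Known unit costs are covered by measuring prices from cost. Put $\varphi(\theta)=G(\theta)^{-1}a$, and define the open set of \emph{interior models}
\[
\I=\{\theta:\ G(\theta)\succ0,\ \varphi(\theta)\in\operatorname{int}\D\}.
\]
For $\theta\in\I$, the unique optimal price is $\varphi(\theta)$. Every model outside $\I$ has an optimal price on the boundary of $\D$.

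\subsection{Demand observations}

After charging $p_t$, the seller observes $y_{t+1}=\theta^*z_t+w_{t+1}$, where $z_t=z(p_t)$ and $\theta^*=[a^*,\ B^*]$ is unknown. The regret is
\[
R_T=\sum_{t<T}\Big(\max_{p\in\D}r(p;\theta^*)-r(p_t;\theta^*)\Big).
\]

\begin{assumption}[Gaussian noise]\label{as:noise}
The vectors $w_t$ are independent with law $\mathcal N(0,W)$, where $W\succ0$.
\end{assumption}

The seller need not know $W$. The substitution $y\mapsto W^{-1/2}y$, $p\mapsto W^{1/2}p$ preserves the revenue, Assumption~\ref{as:price}, and the form of the algorithm below. We therefore take $W=I$.

\subsection{Greedy iterated least squares}

With any measurable rule for breaking ties, the iteration is
\begin{equation}\label{eq:ils}
\begin{aligned}
p_t&\in\operatorname*{argmax}_{p\in\D}r(p;\theta_t),\qquad V_{t+1}=V_t+z_tz_t^\top,\\
\theta_{t+1}&=\theta_t+(y_{t+1}-\theta_tz_t)z_t^\top V_{t+1}^{-1}.
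\end{aligned}
\end{equation}
We allow two initializations. In the \emph{ridge} initialization, $\theta_0$ and $V_0\succ0$ are arbitrary and fixed. In the \emph{test-price} initialization, the seller first cycles for $N\ge n+1$ periods through $n+1$ fixed, affinely independent prices. Then $\theta_0$ and $V_0$ are the ordinary least squares estimate and the design matrix of those periods.

\section{Greedy pricing of several products avoids interior traps}

\subsection{Statement of the main result}

\begin{theorem}\label{thm:main}
Let $n\ge2$, let Assumptions~\ref{as:price} and~\ref{as:noise} hold, and use either initialization. For Lebesgue-almost every $\theta^*$, the estimates \eqref{eq:ils} converge almost surely to a limit $\theta_\infty$, and the following hold almost surely on the event $\{\theta_\infty\in\I\}$:
\begin{enumerate}
\item $\lambda_{\min}(V_t)\to\infty$ and $\theta_\infty=\theta^*$. In particular, $p_t$ converges to the optimal price and $R_T/T\to0$.
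\item $\limsup_{T\to\infty}\log R_T/\log T=1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:test}
Use the test-price initialization in Theorem~\ref{thm:main}. For almost every $\theta^*\in\I$ there are $C,c>0$ such that, for every $N$, both conclusions hold with probability at least $1-Ce^{-cN}$.
\end{corollary}

\begin{remark}
Boundary limits cannot be excluded, for the reason found by \citet{lai1982}. Suppose that $\D$ is a polytope and that all models near $\theta_0$ have the same vertex as their unique optimal price. While that price is charged,
\[
\theta_t-\theta_0=\frac{\sum_{j<t}(y_{j+1}-\theta_0z_0)}{1+tz_0^\top V_0^{-1}z_0}\,z_0^\top V_0^{-1}.
\]
If $(\theta^*-\theta_0)z_0$ is small, then with positive probability this stays small forever and the price never changes.
\end{remark}

\subsection{Outline of the proof}

\begin{enumerate}
\item Section~\ref{sec:prelim} shows that the estimates converge and that a wrong interior limit must be a \emph{trap}. Traps are of two kinds, which we call ordinary and aligned.
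\item Section~\ref{sec:lyap} constructs three Lyapunov functions. Two of them detect escape from a trap, and the third detects a long stay.
\item Section~\ref{sec:avoid} excludes both kinds of trap. Near an ordinary trap, a bounded distance function gains at least order $1/t$ per period in expectation, up to summable errors. Near an aligned trap, an auxiliary sequence with isotropic increments would have to follow a target that moves along a line.
\item Section~\ref{sec:regret} shows that the process infinitely often stalls for longer than any fixed power of its current precision. This gives the regret bound.
\end{enumerate}

We write $|\cdot|$ for the Euclidean or Frobenius norm. The positive constants $c$ and $C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{Preliminary convergence results and the possible limits}\label{sec:prelim}

Index the coordinates of $\Real^{n+1}$ by $0,\dots,n$, and let $E$ be the matrix of the map $p\mapsto(0,p)$. Define
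\begin{gather*}
P_t=V_t^{-1},\qquad h_t=z_t^\top P_tz_t,\qquad k_t=\frac{P_tz_t}{\sqrt{1+h_t}},\\
\Pi_t=E^\top P_tE,\qquad Y_t=E^\top P_tz_t,\qquad G_t=G(\theta_t),
\end{gather*}
and put $M_t=\Pi_tG_t^{-1}$ when $\theta_t\in\I$. The matrix $\Pi_t$ measures the remaining uncertainty about the slopes.

Fix $\theta_0$ and $V_0$. Let $\PP$ be the law under which the rows of $\theta^*-\theta_0$ are independent $\mathcal N(0,P_0)$ vectors, independent of the noise. Let $\F_t$ be generated by $y_1,\dots,y_t$. It suffices to prove Theorem~\ref{thm:main} almost surely under $\PP$, because Fubini's theorem then gives it for almost every $\theta^*$. This also covers the test-price initialization, where, given $\theta^*$, the matrix $\theta_0$ has a density and is independent of the later noise.

\begin{lemma}[Bayesian embedding]\label{lem:bayes}
Under $\PP$,
\begin{equation}\label{eq:mart}
\theta_{t+1}=\theta_t+g_{t+1}k_t^\top,\qquad P_{t+1}=P_t-k_tk_t^\top,
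\end{equation}
where $g_{t+1}\sim\mathcal N(0,I_n)$ is $\F_{t+1}$-measurable and independent of $\F_t$. The pair $(\theta_t,P_t)$ converges almost surely, and $\sum_{j\ge t}|k_j|^2\le\tr P_t$. For $0\le t\le\infty$, the rows of $\theta^*-\theta_t$ are independent $\mathcal N(0,P_t)$ vectors given $\F_t$.
\end{lemma}

\begin{proof}
This is classical \citep{sternby1977,rootzen1984}. The iteration \eqref{eq:ils} is the Gaussian posterior update, with standardized innovation $g_{t+1}=(y_{t+1}-\theta_tz_t)/\sqrt{1+h_t}$. The martingale $\theta_t=\E[\theta^*\mid\F_t]$ converges, and $P_t$ decreases. The case $t=\infty$ follows by martingale convergence of the conditional characteristic functions.
\end{proof}

Since $[z_t,\ E]$ and its inverse are bounded, and $h_t$ is bounded, we have $|k_t|\asymp h_t+|Y_t|$. Put $m_t=(V_t)_{00}=m_0+t$. The zeroth coordinate of $z_t$ is $1$, so the Cauchy--Schwarz inequality gives
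\begin{equation}\label{eq:h}
h_t\ge1/m_t.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\zeta_{t+1}=p_t^\top g_{t+1}$. We have $\Pi_{t+1}=\Pi_t-Y_tY_t^\top/(1+h_t)$. If $\theta_t,\theta_{t+1}\in\I$, then $\Delta_t=p_{t+1}-p_t$ satisfies
\begin{gather}
\Delta_t=\frac{G_{t+1}^{-1}(\zeta_{t+1}Y_t+h_tg_{t+1})}{\sqrt{1+h_t}},\label{eq:dp}\\
Y_{t+1}=\frac{Y_t}{1+h_t}+\Pi_{t+1}\Delta_t,\qquad
h_{t+1}=\frac{h_t+2Y_t^\top\Delta_t}{1+h_t}+\Delta_t^\top\Pi_{t+1}\Delta_t.\label{eq:dY}
\end{gather}
For $\theta_t\in\I$, the derivative of $\varphi$ at $\theta_t$ in the direction $g_{t+1}k_t^\top$ is given by \eqref{eq:dp} with $G_t$ in place of $G_{t+1}$.
\end{lemma}

\begin{proof}
The revenue gradient $a-G(\theta)p=\theta z(p)+(\theta E)^\top p$ is linear in $\theta$ and vanishes at $(p_t,\theta_t)$. At $(p_t,\theta_{t+1})$ it therefore equals $(k_t^\top z_t)g_{t+1}+\zeta_{t+1}E^\top k_t$. It also equals $G_{t+1}\Delta_t$. This proves \eqref{eq:dp} and the formula for the derivative. The other identities follow from \eqref{eq:mart}, $P_{t+1}z_t=P_tz_t/(1+h_t)$, and $z_{t+1}=z_t+E\Delta_t$.
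\end{proof}

Formula \eqref{eq:dp} shows why the number of products matters. For $n=1$, its two terms are multiples of the same scalar noise and can cancel. For $n\ge2$, the part of $h_tg_{t+1}$ orthogonal to $p_t$ is independent of $\zeta_{t+1}$ and cannot be cancelled.

\begin{definition}
A \emph{trap} is a pair $(\theta,P)$ with $\theta=[a,\ B]\in\I$, $P\succeq0$, $P\ne0$, and $Pz(\varphi(\theta))=0$. It is \emph{aligned} if the range of $\Pi=E^\top PE$ is contained in the line spanned by $a$. Otherwise it is \emph{ordinary}.
\end{definition}

At a trap, $P$ and $\Pi$ have the same rank, so $\Pi\neq0$. Since $k_t\to0$, the limit $(\theta_\infty,P_\infty)$ is a trap whenever $\theta_\infty\in\I$ and $P_\infty\ne0$. On the other hand, Lemma~\ref{lem:bayes} gives $\theta_\infty=\theta^*$ almost surely on $\{P_\infty=0\}$.

\subsection{Lyapunov analysis around traps}\label{sec:lyap}

In this section $g\sim\mathcal N(0,I_n)$. The first Lyapunov function is the norm.

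\begin{lemma}\label{lem:norm}
For every $C_0$ there is $c>0$ such that $\E|x+Ag|\ge|x|+c|A|$ for all $x\in\Real^n$ and $A\in\Real^{n\times n}$ with $|x|\le C_0|A|$.
\end{lemma}

\begin{proof}
By homogeneity, take $|A|=1$. The support of $x+Ag$ contains a full line, so it is not contained in a ray. Jensen's inequality $\E|x+Ag|\ge|x|$ is therefore strict. Continuity and compactness give the uniform gap.
\end{proof}

The second function shows that an isotropic walk tends to stay away from the origin. In dimension two, this relies on the steps being macroscopic away from a hyperplane.

\begin{lemma}\label{lem:trans}
Let $n\ge2$, let $e$ be a unit vector, and let $0<\beta_0\le\beta_1$. There are $\gamma>0$ and a function $F(x)\asymp|x|^{-\gamma}$ such that $\E F(x+\alpha g)\le F(x)$ for all $x\ne0$ and $\alpha\in\Real$ satisfying
\begin{equation}\label{eq:cone}
|\alpha|\le\beta_1|x|,\qquad\text{and either}\quad|\alpha|\ge\beta_0|x|\quad\text{or}\quad(e^\top x)^2\le\frac{|x|^2}{2n}.
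\end{equation}
\end{lemma}

\begin{proof}
Put $\psi(x)=(e^\top x)^2/|x|^2$, $f(x)=\log|x|+\kappa\psi(x)$, and $F=\exp(-\gamma f)$, with $\kappa$ and $\gamma$ to be chosen. By scaling and symmetry, take $|x|=1$ and $\alpha>0$.

Since $\log|\cdot|$ is subharmonic for $n\ge2$, its means over spheres centered at $x$ are nonnegative and nondecreasing in the radius. They are positive for large radii. Hence $\Gamma(\alpha)=\E\log|x+\alpha g|$ is positive and nondecreasing, and it does not depend on the unit vector $x$.

The Laplacian of $\psi$ at $x$ is $2-2n(e^\top x)^2$. By Taylor's formula, there is $\beta\in(0,\beta_0]$ such that $\E\psi(x+\alpha g)-\psi(x)\ge\alpha^2/4$ whenever $\alpha<\beta$ and $(e^\top x)^2\le1/(2n)$. Take $\kappa=\Gamma(\beta)/2$, and let $D=f(x+\alpha g)-f(x)$. If $\alpha<\beta$, then \eqref{eq:cone} gives $\E D\ge\kappa\alpha^2/4$. If $\alpha\ge\beta$, then $\E D\ge\Gamma(\beta)-\kappa=\kappa$. In both cases $\E D\ge c\alpha^2$.

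We also have $\E[D^2\exp|D|]\le C\alpha^2$. On $\{|\alpha g|\le1/2\}$, this holds because $|D|\le C\alpha|g|$. On the complement, the density of $y=x+\alpha g$ is at most $C\alpha^2\exp(-c|y|^2)$. The integrand is at most $C(|y|+|y|^{-1})(1+\log^2|y|)$, which is locally integrable for $n\ge2$. Thus $\E\exp(-\gamma D)\le1-c\gamma\alpha^2+C\gamma^2\alpha^2\le1$ for small $\gamma$.
\end{proof}

We next isolate the directions in which the slopes are least known. Fix $\bar\theta\in\I$ and a nonzero $\bar\Pi\succeq0$, and let $\bar M=\bar\Pi G(\bar\theta)^{-1}$. A matrix $\Pi G^{-1}$ with $\Pi$ symmetric and $G\succ0$ is self-adjoint for the inner product $x^\top G^{-1}y$. In particular, $\bar M$ is diagonalizable with nonnegative eigenvalues. For $M$ near $\bar M$, let $\R(M)$ be the spectral projector for the eigenvalues of $M$ that are near the positive eigenvalues of $\bar M$. It is smooth in $M$ and commutes with $M$, and
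\begin{equation}\label{eq:proj}
\R(\bar M)\bar M=\bar M,\qquad|Mx|\ge c|x|\quad\text{for }x\in\ran\R(M).
\end{equation}

The third function is of the homogeneous type used for moment stability of linear stochastic systems \citep{khasminskii2012}.

\begin{lemma}\label{lem:stable}
For each $s\in(0,1)$ there are $c,\eps_0>0$ and a function $\Psi$ on $\Real^n\times\Real$ with the following properties. It is positively homogeneous of degree $s$, and smooth and positive off the origin. If $|M-\bar M|\le\eps_0$, $0\ne Z\in\ran\R(M)$, and $|\eta|\le\eps_0|Z|$, then $U=(Z,\eta)$ and $D=(MZ,0)$ satisfy
\[
\nabla\Psi(U)^\top D\ge c\Psi(U),\qquad D^\top\nabla^2\Psi(U)D\le-c\Psi(U).
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the coordinates of $Z$ in an eigenbasis of $\bar M$, with eigenvalues $\lambda_i$. Set $\Psi=\sum_iQ_i^{s/2}$, where $Q_i=x_i^2+\kappa(|x|^2+\eta^2)$. By homogeneity and continuity, it suffices to treat the compact set where $M=\bar M$, $\eta=0$, $|x|=1$, and $x_i=0$ whenever $\lambda_i=0$.

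There the first and second derivatives of $Q_i^{s/2}$ in the direction $D$ are
\[
sQ_i^{s/2}\langle\lambda\rangle_i\qquad\text{and}\qquad sQ_i^{s/2}\big(\langle\lambda^2\rangle_i-(2-s)\langle\lambda\rangle_i^2\big),
\]
where $\langle\cdot\rangle_i$ averages over $l$ with weights $(\mathbf 1_{l=i}+\kappa)x_l^2/Q_i$. Only positive eigenvalues carry weight, which proves the first inequality. As $\kappa\to0$, the terms with $x_i^2\le\sqrt\kappa$ are $O(\kappa^{s/4})$. In every other term the weights concentrate on $l=i$. The sum of the second derivatives therefore converges uniformly to $-s(1-s)\sum_i\lambda_i^2|x_i|^s<0$. Take $\kappa$ small.
\end{proof}

\subsection{Almost sure trap avoidance analysis}\label{sec:avoid}

\begin{proposition}\label{prop:ord}
Every ordinary trap has an open neighborhood $\U$ such that, almost surely, $(\theta_t,P_t)\notin\U$ for infinitely many $t$.
\end{proposition}

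\begin{proof}
Let $(\bar\theta,\bar P)$ be the trap. Write $\bar\varphi=\varphi(\bar\theta)$ and $\bar G=G(\bar\theta)$, and define $\bar M$ and $\R$ from $\bar\Pi=E^\top\bar PE$. The map
\[
(\theta,P)\mapsto\R\big(E^\top PE\,G(\theta)^{-1}\big)\,E^\top Pz(\varphi(\theta))
\]
is smooth near the trap. Extend it from a small neighborhood $\U$ to a smooth map with compact support, and let $Z_t$ be its value at $(\theta_t,P_t)$. When $(\theta_t,P_t)\in\U$, Taylor's formula, \eqref{eq:mart}, and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t+A_tg_{t+1}+O\big(|k_t|^2(1+|g_{t+1}|^2)\big),\qquad A_t=M_tZ_tp_t^\top+h_t\R(M_t)M_t.
\end{equation}
Besides the second-order terms, the remainder contains the change of $P_t$, the derivative of the projector multiplied by $Y_t$, and the effect of dropping the factor $(1+h_t)^{-1/2}$. All are of the stated order, because $h_t+|Y_t|\le C|k_t|$.

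The matrix $\bar M$ does not vanish on $\bar\varphi^\perp$. Otherwise $\bar G^{-1}(\bar\varphi^\perp)\subset\ker\bar\Pi$, so the range of $\bar\Pi$ would be spanned by $\bar G\bar\varphi=\bar a$, and the trap would be aligned. On $p_t^\perp$, the matrix $A_t$ equals $h_t\R(M_t)M_t$. Hence $|A_t|\ge ch_t$ if $\U$ is small. Since $|p_t|\ge c$, it follows from \eqref{eq:proj} that
\[
|Z_t|\le C|M_tZ_t|\le C(|A_t|+h_t)\le C|A_t|.
\]
Lemma~\ref{lem:norm} and \eqref{eq:Z} now yield, inside $\U$,
\[
\E[\,|Z_{t+1}|\mid\F_t]\ge|Z_t|+ch_t-C|k_t|^2.
\]
Fix $t_0$, and let $\tau$ be the first $t\ge t_0$ with $(\theta_t,P_t)\notin\U$. The sequence $Z_t$ is bounded and $\sum_t|k_t|^2\le\tr P_0$, so summation gives $\E\sum_{t_0\le t<\tau}h_t<\infty$. By \eqref{eq:h}, $\tau<\infty$ almost surely.
\end{proof}

At an aligned trap the bound $|A_t|\ge ch_t$ fails. We use instead the two-step scheme of \citet{pemantle1990}. A suitable process gets far from zero with probability bounded below, and it then has a fixed chance of not returning.

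\begin{proposition}\label{prop:al}
Let $n\ge2$. Every aligned trap has an open neighborhood $\U$ such that, almost surely, $(\theta_t,P_t)$ does not converge to an aligned trap in $\U$.
\end{proposition}

\begin{proof}
Let $(\bar\theta,\bar P)$ be the trap. Let $\A_t$ be the event that $(\theta_j,P_j)\in\U$ for all $j\ge t$ and the limit is an aligned trap. We find $\U$ and $c>0$ such that
\begin{equation}\label{eq:goal}
\PP(\A_t\mid\F_t)\le1-c\qquad\text{for all }t.
\end{equation}
Since $\A_{t_0}\subset\A_t$ for $t\ge t_0$, L\'evy's zero-one law then gives $\PP(\A_{t_0})=0$ for every $t_0$, which proves the proposition.

Fix $t$, condition on $\F_t$, and assume that $(\theta_t,P_t)\in\U$. In Steps 1--5 the constants do not depend on $t$ or on the parameter $\Lambda$ introduced below, and they remain valid when $\U$ is shrunk.

\medskip\noindent\textbf{Step 1: Coordinates.}
Let $q_j=(P_j)_{00}$, and write
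\[
P_j=q_jv_jv_j^\top+ES_jE^\top,\qquad v_j=(1,b_j).
\]
Block inversion gives $S_j=(E^\top V_jE)^{-1}$ and $E^\top V_jv_j=0$. Put $\xi_j=1+b_j^\top p_j$ and $\alpha_j=(k_j)_0=q_j\xi_j/\sqrt{1+h_j}$. Writing $a_j$ for the intercept of $\theta_j$, we obtain from \eqref{eq:mart} and the update of $V_j$ that
\begin{equation}\label{eq:ab}
a_{j+1}=a_j+\alpha_jg_{j+1},\qquad b_{j+1}=b_j-\xi_jS_{j+1}p_j,\qquad\sum_{j\ge t}|S_{j+1}p_j|^2\le\tr S_t.
\end{equation}
The last bound holds because $S_j-S_{j+1}\succeq S_{j+1}p_jp_j^\top S_{j+1}$.

Let $\rho(\theta)=a^\top\varphi(\theta)>0$, which is twice the optimal revenue, and let $\rho_j=\rho(\theta_j)$. At an aligned trap, $P$ is a positive multiple of $vv^\top$ with $v=(1,-a/\rho)$. Thus
\begin{equation}\label{eq:aligned}
q>0,\qquad S=0,\qquad\xi=0,\qquad a+\rho b=0
\end{equation}
there. Inside a small $\U$ we therefore have $|\alpha_j|\asymp|\xi_j|$, and both $|\xi_j|$ and $\tr S_j$ are as small as we wish. Up to and including the exit time from $\U$, the Cauchy--Schwarz inequality gives
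\begin{equation}\label{eq:db}
|b_j-b_t|^2\le C\tr S_t\sum_{t\le i<j}\alpha_i^2\le C\tr S_t.
\end{equation}

\medskip\noindent\textbf{Step 2: An auxiliary sequence.}
Let $\mathcal H=\{p:1+b_t^\top p=0\}$. The demand on this hyperplane is already well estimated. For $\theta\in\I$, let $\rho^{\mathcal H}(\theta)=2\max_{p\in\mathcal H}r(p;\theta)$. Completing the square gives
\begin{equation}\label{eq:square}
\rho(\theta)-\rho^{\mathcal H}(\theta)=\frac{(1+b_t^\top\varphi(\theta))^2}{b_t^\top G(\theta)^{-1}b_t}.
\end{equation}
Let $p^\circ$ maximize $r(\cdot\,;\theta_t)$ on $\mathcal H$, so that $|p^\circ-p_t|\le C|\xi_t|$. Put $z^\circ=z(p^\circ)$, and define
\[
\rho^\circ=\rho^{\mathcal H}(\theta_t),\qquad\sigma=\sqrt{p^{\circ\top}S_tp^\circ}+\tr S_t>0,\qquad X_j=a_j+\rho^\circ b_j.
\]
For any matrix $\Theta$ and any $u\perp b_t$,
\begin{equation}\label{eq:expand}
r(p^\circ+u;\theta_t+\Theta)=\frac{\rho^\circ}2+p^{\circ\top}\Theta z^\circ+\big(u^\top\Theta z^\circ+p^{\circ\top}\Theta Eu\big)-\frac12u^\top G(\theta_t+\Theta)u.
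\end{equation}
Let $\Theta_j=\theta_j-\theta_t$, let $H$ be the orthogonal projector onto $v_t^\perp$, and put $\omega_j=|\Theta_jz^\circ|+|\Theta_jH|^2$. Both $z^\circ$ and $Eu$ lie in $v_t^\perp$. Maximizing \eqref{eq:expand} over $u$ therefore gives $|\rho^{\mathcal H}(\theta_j)-\rho^\circ|\le C\omega_j$ inside $\U$.

Now $\Theta_j=\E[\theta^*-\theta_t\mid\F_j]$, and the quadratic forms of $P_t$ and $ES_tE^\top$ agree on $v_t^\perp$. Doob's inequality and Gaussian moment bounds give, for $\Lambda\ge1$,
\begin{equation}\label{eq:doob}
\PP\big(\sup\nolimits_j\omega_j>\Lambda\sigma\big)\le C\Lambda^{-6}.
\end{equation}
Let $\nu$ be the first $j\ge t$ at which $(\theta_j,P_j)\notin\U$ or $\omega_j>\Lambda\sigma$. For $j<\nu$, \eqref{eq:db} and \eqref{eq:square} imply $|\rho_j-\rho^\circ|\le C(\Lambda\sigma+\xi_j^2)$. Moreover,
\begin{equation}\label{eq:pX}
p_j^\top X_j=\rho^\circ\xi_j+\rho_j-\rho^\circ.
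\end{equation}
Since $\rho^\circ\ge c$ and $\xi_j$ is small, we obtain
\begin{equation}\label{eq:alpha}
c|p_j^\top X_j|-C\Lambda\sigma\le|\alpha_j|\le C|X_j|+C\Lambda\sigma,\qquad t\le j<\nu.
\end{equation}
Let $\A=\A_t\cap\{\nu=\infty\}$. By \eqref{eq:aligned},
\begin{equation}\label{eq:Xinf}
X_\infty=(\rho^\circ-\rho_\infty)b_\infty\quad\text{and}\quad|\rho^\circ-\rho_\infty|\le C\Lambda\sigma\qquad\text{on }\A.
\end{equation}

By \eqref{eq:ab}, for $j<\nu$,
\[
X_{j+1}=X_j+\alpha_j(g_{j+1}+d_j),\qquad d_j=-\rho^\circ q_j^{-1}\sqrt{1+h_j}\,S_{j+1}p_j.
\]
Set $d_j=0$ for $j\ge\nu$. Then $d_j$ is $\F_j$-measurable and $\sum_j|d_j|^2\le C\tr S_t$. Define $\QQ$ on $\F_\infty$ by the density $\prod_{j\ge t}\exp(-d_j^\top g_{j+1}-|d_j|^2/2)$. Under $\QQ$, each $\tilde g_{j+1}=g_{j+1}+d_j$ is standard Gaussian given $\F_j$. By Pinsker's inequality, the total variation distance between $\PP$ and $\QQ$ on $\F_\infty$ is at most $\eps:=C\sqrt{\tr S_t}$.

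\medskip\noindent\textbf{Step 3: A large value may persist.}
Put $e=\varphi(\bar\theta)/|\varphi(\bar\theta)|$. By \eqref{eq:alpha}, there are constants $\beta_0,\beta_1,C_1$ such that $(X_j,\alpha_j)$ satisfies \eqref{eq:cone} whenever $j<\nu$ and $|X_j|\ge C_1\Lambda\sigma$. Indeed, if $|\alpha_j|<\beta_0|X_j|$, then
\[
|e^\top X_j|\le C\big(\beta_0+C_1^{-1}+|p_j-\varphi(\bar\theta)|\big)|X_j|,
\]
and the factor on the right can be made smaller than $(2n)^{-1/2}$. By \eqref{eq:Xinf}, we may also assume that $|X_\infty|<C_1\Lambda\sigma$ on $\A$.

By Lemma~\ref{lem:trans}, $F(X_j)$ is a $\QQ$-supermartingale as long as $j<\nu$ and $|X_j|\ge C_1\Lambda\sigma$. Since $F(x)\asymp|x|^{-\gamma}$, optional stopping gives a constant $C_2>C_1$ with the following property. Starting from $|X_j|\ge C_2\Lambda\sigma$, the norm falls below $C_1\Lambda\sigma$ before $\nu$ with probability at most $1/2$. Define
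\[
\tau=\nu\wedge\inf\{j\ge t:|X_j|\ge C_2\Lambda\sigma\},\qquad\delta=1-\QQ(\A,\ \tau=\infty).
\]
We have shown that $\QQ(\A,\ \tau<\infty)\le\QQ(\A^c,\ \tau<\infty)$. Hence
\begin{equation}\label{eq:half}
\QQ(\A^c)\ge\delta/2.
\end{equation}

\medskip\noindent\textbf{Step 4: If $\delta$ is small, the sequence barely moves.}
If $\tau=t$, then $\delta=1$, so assume that $\tau>t$. Put $\Xi=\sum_{t\le j<\tau}\alpha_j^2$. Before $\tau$, \eqref{eq:alpha} gives $|\alpha_j|\le C\Lambda\sigma$, and $|X_\tau|\le C_2\Lambda\sigma+\sup_{j<\tau}|\alpha_j\tilde g_{j+1}|$. Bounding the fourth power of the supremum by a sum, we get
\[
\E_\QQ|X_\tau|^4\le C(\Lambda\sigma)^4+C(\Lambda\sigma)^2\,\E_\QQ\Xi,\qquad
\E_\QQ|X_\tau|^2=|X_t|^2+n\,\E_\QQ\Xi.
\]
All terms are finite because $\Xi\le q_t$. Together these imply $\E_\QQ|X_\tau|^4\le C(\Lambda\sigma)^4$.

Let $\chi_j$ be the orthogonal projection of $X_j$ onto $b_t^\perp$. The increments of $X_j$ are isotropic, so
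\[
\E_\QQ|\chi_\tau|^2=|\chi_t|^2+(n-1)\,\E_\QQ\Xi.
\]
By \eqref{eq:square} and \eqref{eq:pX}, $|p_t^\top X_t|\le C|\alpha_t|$. Since $p_t^\top b_t$ is close to $-1$, it follows that $|X_t|^2\le C(|\chi_t|^2+\alpha_t^2)$. As $n\ge2$ and $\alpha_t^2\le\Xi$, we conclude that $\E_\QQ(|X_\tau|^2+\Xi)\le C\,\E_\QQ|\chi_\tau|^2$.

On $\A\cap\{\tau=\infty\}$, \eqref{eq:db} and \eqref{eq:Xinf} give $|\chi_\tau|\le C\Lambda\sigma\eps$. On the complement we use the Cauchy--Schwarz inequality and the fourth moment bound. Therefore
\begin{equation}\label{eq:upper}
\E_\QQ\big(|X_\tau|^2+\Xi\big)\le C\Lambda^2\sigma^2\big(\eps^2+\sqrt\delta\big).
\end{equation}

\medskip\noindent\textbf{Step 5: The sequence has to move.}
We work under $\PP$, with $\Theta=\theta^*-\theta_t$. Let $u$ maximize $u^\top S_tu$ among unit vectors orthogonal to $b_t$. Consider the centered Gaussian variables
\[
L=p^{\circ\top}\Theta z^\circ,\qquad D=u^\top\Theta z^\circ+p^{\circ\top}\Theta Eu.
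\]
Put $s^\circ=p^{\circ\top}S_tp^\circ$. The standard deviation of $L$ is $|p^\circ|\sqrt{s^\circ}$, and that of $D$ is at least $|p^\circ|\sqrt{u^\top S_tu}-\sqrt{s^\circ}$. Since $b_t^\top p^\circ=-1$, we have $\tr S_t\le C(s^\circ+u^\top S_tu)$. Hence $\sigma\le C(\sqrt{\E L^2}+\E D^2)$.

For suitable constants, the event $\{L^2\ge c\,\E L^2,\ D^2\ge c\,\E D^2,\ |\Theta|\le C\}$ has probability at least $2/3$. It is invariant under $\Theta\mapsto-\Theta$, so its intersection $\mathcal B$ with $\{L>0\}$ has probability at least $1/3$. On $\mathcal B$, take $p=p^\circ+\lambda Du\in\mathcal H$ with a small constant $\lambda>0$. By \eqref{eq:expand},
\[
r(p;\theta^*)\ge\rho^\circ/2+L+\lambda D^2/2\ge\rho^\circ/2+c\sigma.
\]
On $\A$, the range of $P_\infty$ is spanned by $v_\infty$, so Lemma~\ref{lem:bayes} gives $\theta^*-\theta_\infty=(a^*-a_\infty)v_\infty^\top$. Also $v_\infty^\top z(p)=(b_\infty-b_t)^\top p$. On $\A\cap\mathcal B$, therefore,
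\[
\rho_\infty/2\ge r(p;\theta_\infty)\ge\rho^\circ/2+c\sigma-C|b_\infty-b_t|.
\]
If in addition $\tau=\infty$, then \eqref{eq:db} and \eqref{eq:Xinf} give $|X_\tau|^2+\Xi\ge c\sigma^2$. This last event belongs to $\F_\infty$. It has $\PP$-probability at least $1/3-\delta-\eps$, and hence $\QQ$-probability at least $1/3-\delta-2\eps$. Comparing with \eqref{eq:upper}, we find
\[
1/3-\delta-2\eps\le C\Lambda^2\big(\eps^2+\sqrt\delta\big).
\]
Consequently $\delta\ge c\Lambda^{-4}$, provided that $\eps$ is small enough in terms of $\Lambda$.

\medskip
Combining this bound with \eqref{eq:doob} and \eqref{eq:half} gives
\[
\PP(\A_t\mid\F_t)\le1-c\Lambda^{-4}+C\Lambda^{-6}+\eps.
\]
Choose $\Lambda$ large, and then shrink $\U$ to make $\eps$ small. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Countably many neighborhoods from Proposition~\ref{prop:ord} cover the ordinary traps, and countably many from Proposition~\ref{prop:al} cover the aligned ones. Almost surely, then, $(\theta_\infty,P_\infty)$ is not a trap. On $\{\theta_\infty\in\I\}$ this forces $P_\infty=0$, and so $\theta_\infty=\theta^*$. The claims about prices and regret follow from the continuity of $\varphi$.
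\end{proof}

\subsection{Regret analysis}\label{sec:regret}

Let $\pi_t=\tr\Pi_t$. We first find times at which information arrives slowly. We then show that each such time starts a long stall with probability bounded below.

\begin{lemma}\label{lem:good}
For every compact $\mathcal C\subset\I$ there is $K$ such that, almost surely on the event that $\theta_t\in\mathcal C$ for all large $t$, we have $h_t\le2K\pi_t^2$ infinitely often.
\end{lemma}

\begin{proof}
Write the zeroth column of $V_t$ as $m_t(1,\mu_t)$, so that $\mu_t$ is a running mean of the prices. Let $\tilde\varphi$ be smooth, compactly supported, and equal to $\varphi$ on $\mathcal C$. The vector $u_t=\tilde\varphi(\theta_t)-\mu_t$ is bounded. When $\theta_t\in\mathcal C$, block inversion gives
\[
Y_t=\Pi_tu_t,\quad h_t=\frac1{m_t}+u_t^\top\Pi_tu_t,\quad\mu_{t+1}=\mu_t+\frac{u_t}{m_{t+1}},\quad\Pi_{t+1}^{-1}=\Pi_t^{-1}+\frac{m_t}{m_{t+1}}u_tu_t^\top.
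\]
In particular, $|k_t|^2\le C(|Y_t|^2+m_t^{-2})$. Taylor's formula and \eqref{eq:mart} yield
\[
\E[\,|u_{t+1}|^2\mid\F_t]\le(m_t/m_{t+1})^2|u_t|^2+C|Y_t|^2+Cm_t^{-2}.
\]
The quantity $\pi_{t+1}$ is $\F_t$-measurable and at most $\pi_t-c|Y_t|^2$. Hence $\Phi_t=m_t^{9/10}\pi_t^{1/10}|u_t|^2$ satisfies, for $t\ge1$,
\[
\E[\Phi_{t+1}\mid\F_t]-\Phi_t\le m_t^{9/10}\pi_t^{1/10}\Big(-\frac{|u_t|^2}{m_{t+1}}-\frac{c|u_t|^2|Y_t|^2}{\pi_t}+C|Y_t|^2+\frac C{m_t^2}\Big).
\]
Suppose that $h_t>2K\pi_t^2$. Then $|u_t|^2>K\pi_t$ or $1/m_t>K\pi_t^2$. For large $K$, the term $C|Y_t|^2$ is absorbed by the second term in the first case. It is absorbed by the first term in the second case, since $|Y_t|\le\pi_t|u_t|$. The drift of $\Phi_t$ is then at most $Cm_t^{-11/10}$, which is summable.

Fix $t_0$, and stop at the first $t\ge t_0$ with $\theta_t\notin\mathcal C$ or $h_t\le2K\pi_t^2$. By supermartingale convergence, $\Phi_t$ is almost surely bounded on the event that we never stop. Since $\pi_t\ge c/t$, on that event $|u_t|^2=O(t^{-4/5})$. Then $\tr\Pi_t^{-1}=O(t^{1/5})$, so $1/\pi_t=O(t^{1/5})$. But now $h_t=O(t^{-4/5})=o(\pi_t^2)$, which is a contradiction.
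\end{proof}

\begin{lemma}\label{lem:stall}
Fix $K$, an integer $\ell\ge2$, a model $\bar\theta\in\I$, and $\bar\Pi\succeq0$ with $\tr\bar\Pi=1$. There are $\delta,\pi_*,c>0$ such that
\[
\PP\big(\pi_{t+\lceil\pi_t^{-\ell}\rceil}\ge\pi_t/2\mid\F_t\big)\ge c
\]
whenever $\pi_t\le\pi_*$, $h_t\le2K\pi_t^2$, and $|\theta_t-\bar\theta|+|\Pi_t/\pi_t-\bar\Pi|\le\delta$.
\end{lemma}

\begin{proof}
Condition on $\F_t$, and put $\pi=\pi_t$, $T=\lceil\pi^{-\ell}\rceil$, and $s=1-1/(4\ell)$. Take $\bar M$, $\R$, and $\Psi$ from Section~\ref{sec:lyap}. We will choose a small $\eps$, then a large $L$ and a small $\delta$, and finally $\pi_*$. Until the last sentence of the proof, the constants do not depend on $L$, $\delta$, or $\pi$. The symbol $o(1)$ refers to $\pi\to0$.

We have $\tr P_t\le C(\pi+h_t)\le C\pi$. Hence, for $j\ge t$,
\begin{equation}\label{eq:sizes}
|k_j|\le C\pi,\qquad|k_j|^2\le C\pi h_j,\qquad\sum_{j\ge t}|k_j|^2\le C\pi,\qquad\sum_{t\le j<t+T}h_j\le C\log\frac1\pi.
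\end{equation}
The last bound holds because $\prod_{t\le j<t+T}(1+h_j)=\det V_{t+T}/\det V_t\le(1+CT)^{n+1}$.

\medskip\noindent\textbf{Step 1: Tilting the noise.}
Let $L_j=L$ for $t\le j<t+\lceil\pi^{-2}\rceil$, and $L_j=0$ afterwards. Let $\QQ$ be the law under which
\[
g_{j+1}=\tilde g_{j+1}-L_j\pi p_j/|p_j|^2,
\]
with $\tilde g_{j+1}$ standard Gaussian given $\F_j$. The second moment of $d\QQ/d\PP$ is at most $\exp(CL^2)$. By the Cauchy--Schwarz inequality, it suffices to show that the event in the lemma has $\QQ$-probability at least $1/2$.

We work under $\QQ$, and replace $\tilde g_j$ by zero in \eqref{eq:mart} whenever $|\tilde g_j|>\log(1/\pi)$. This changes the path up to time $t+T$ with probability $o(1)$. The truncated vectors are centered, and \eqref{eq:sizes} still holds. Let $\nu$ be the minimum of $t+T$ and the first $j\ge t$ with $|\theta_j-\bar\theta|+|\Pi_j/\pi-\bar\Pi|>\eps$. The steps are $o(1)$, so for $j\le\nu$ we have $\theta_j\in\I$ and may define
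\[
\R_j=\R(M_j/\pi),\qquad Z_j=\pi^{-3/2}\R_jY_j,\qquad\eta_j=\pi^{-3/2}h_j,\qquad U_j=(Z_j,\eta_j).
\]
Since $|Y_t|^2\le\pi h_t$, we have $|U_t|\le C$.

\medskip\noindent\textbf{Step 2: The recursion for $U_j$.}
Fix $j<\nu$. Drop the index $j$, use a prime for time $j+1$, and write $g=g_{j+1}$, $\zeta=\zeta_{j+1}$, and $g_*=1+|g|^2$. Let $\Lin(x)$ denote a term that is linear in $g$, with an $\F_j$-measurable coefficient of norm $O(x)$. By \eqref{eq:dp}, \eqref{eq:dY}, and \eqref{eq:sizes},
\begin{align*}
(1+h)Y'&=Y+M(\zeta Y+hg)+O(\pi^2hg_*),\\
(1+h)h'&=h+\Lin(\pi h)+O(\pi^2hg_*).
\end{align*}
To follow the projector, consider the map $y\mapsto\R((\Pi-yy^\top)G^{-1}/\pi)$ for $|y|\le C\pi$. Its derivative is $O(|y|/\pi)$. If $\R_jy=0$, its value is $\R_j$. Indeed, by self-adjointness, $yy^\top G^{-1}$ then vanishes on the range of $\R_j$ and preserves its kernel. Apply the mean value theorem between $y=Y/\sqrt{1+h}$ and $y-\R_jy$, and then expand in $G'-G$. This gives
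\[
\R_{j+1}-\R_j=O\big(|\R_jY|\,|k|/\pi\big)+\Lin(|k|)+O(|k|^2g_*).
\]
Multiplying the expansions of $\R_{j+1}$ and $Y'$, and using \eqref{eq:sizes} again, we obtain
\begin{equation}\label{eq:U}
(1+h)U'=U+\zeta\,(MZ,0)+\Lin(\pi\eta)+O\big(\pi^2\eta g_*+|Z|\,|k|^2/\pi\big).
\end{equation}

\medskip\noindent\textbf{Step 3: The drift of $\Psi$.}
By homogeneity, $\Psi(U')\le\Psi((1+h)U')$. The increment in \eqref{eq:U} is $O(\pi g_*|U|)=o(|U|)$, so we may expand $\Psi$ to second order. The variable $\zeta$ has conditional mean $-L_j\pi$ and a conditional second moment between $c$ and $C$. With $D=(MZ/\pi,0)$,
\begin{align*}
\E_\QQ[\Psi(U')\mid\F_j]-\Psi(U)\le{}&-L_j\pi^2\nabla\Psi(U)^\top D+\tfrac12\pi^2\,\E_\QQ[\zeta^2\mid\F_j]\,D^\top\nabla^2\Psi(U)D\\
&+C(1+L_j)\pi^2\eta|U|^{s-1}+C\big(|k|^2/\pi+\pi^3\big)\Psi(U).
\end{align*}
If $\eta\le\eps|Z|$ and $\eps$ is small, Lemma~\ref{lem:stable} applies, and the first two terms absorb the third and the term in $\pi^3$. If $\eta>\eps|Z|$, then $\Psi(U)\le C\eta^s$, where $C$ now depends on $\eps$. In both cases,
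\begin{equation}\label{eq:drift}
\E_\QQ[\Psi(U_{j+1})\mid\F_j]\le\big(1-c(1+L_j)\pi^2+C|k_j|^2/\pi\big)\Psi(U_j)+C(1+L)\pi^2\eta_j^s.
\end{equation}
By H\"older's inequality and \eqref{eq:sizes},
\[
\sum_{j<\nu}\pi^2\eta_j^s\le\pi^{2-3s/2}\,T^{1-s}\Big(\sum_{j<\nu}h_j\Big)^s\le C\pi^{1/4}\log\frac1\pi=o(1),
\]
where all sums start at $t$. Divide $\Psi(U_j)$ by the product $\prod_{t\le i<j}(1+C|k_i|^2/\pi)$, which is bounded by \eqref{eq:sizes}. The maximal inequality then gives $\sup_{j<\nu}|U_j|\le C$ with probability at least $9/10$. Iterating \eqref{eq:drift} in expectation gives
\[
\E_\QQ\sum_{j<\nu}\pi^2\Psi(U_j)\le C\big(L^{-1}+\exp(-cL)\big)+o(1)\le C/L.
\]
For bounded $U$ we have $|Z|^2\le C\Psi(U)$. With probability at least $4/5$, therefore,
\begin{equation}\label{eq:fast}
\sum_{j<\nu}|\R_jY_j|^2=\pi^3\sum_{j<\nu}|Z_j|^2\le C\pi/L.
\end{equation}

\medskip\noindent\textbf{Step 4: No early exit.}
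Let $J=I-\R(\bar M)$. By \eqref{eq:proj}, $J\bar\Pi=0$. The update of $\Pi_j$ thus gives
\[
\sum_{j\ge t}|JY_j|^2\le C\tr(J\Pi_tJ^\top)\le C\delta\pi.
\]
For small $\eps$ we have $|\R_j-\R(\bar M)|\le1/2$, so $|Y_j|\le2|\R_jY_j|+2|JY_j|$. On the event \eqref{eq:fast}, it follows that
\[
|\Pi_\nu-\Pi_t|\le\pi-\pi_\nu\le\sum_{j<\nu}|Y_j|^2\le C(L^{-1}+\delta)\pi.
\]
Choose $L$ large and $\delta$ small so that $C(L^{-1}+\delta)+\delta\le\eps/2\le1/2$.

Finally, $\sup_j|\theta_j-\theta_t|\le\eps/2$ with probability $1-o(1)$. Indeed, by \eqref{eq:sizes}, its martingale part has second moment $O(\pi)$, and the tilt contributes $O(L\sqrt\pi)$. Thus $\nu=t+T$ and $\pi_\nu\ge\pi/2$ with $\QQ$-probability at least $1/2$. By Step 1, the lemma holds with $c=\exp(-CL^2)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix $\ell\ge2$. By a countable union, we may work on the event that $\theta_t$ eventually stays in a fixed compact set $\mathcal C\subset\I$. By part 1, on this event $\pi_t\to0$ and $\theta^*\in\I$. Take $K$ from Lemma~\ref{lem:good}, and cover $\mathcal C\times\{\Pi\succeq0:\tr\Pi=1\}$ by finitely many neighborhoods from Lemma~\ref{lem:stall}.

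Let $\mathcal E_i$ be the event that $\pi_T\ge T^{-1/\ell}/2$ for some $T\ge i$. The two lemmas give $\PP(\mathcal E_i\mid\F_t)\ge c$ for infinitely many $t$. By L\'evy's zero-one law, $\mathcal E_i$ occurs. As $i$ is arbitrary,
\begin{equation}\label{eq:io}
\pi_T\ge T^{-1/\ell}/2\qquad\text{for infinitely many }T.
\end{equation}

It remains to turn uncertainty into regret. Let $x_t=\theta^*z_t+(\theta^*E)^\top p_t$ be the gradient of the true revenue at $p_t$. Given $\F_t$, it is Gaussian, and the trace of its covariance is
\[
nh_t+2p_t^\top Y_t+|p_t|^2\pi_t\ge\big(n-\tfrac32\big)h_t+\tfrac13|p_t|^2\pi_t\ge c\pi_t,
\]
where we used $|Y_t|^2\le\pi_th_t$. Call $t$ exceptional if $|x_t|^2\le t^{-1/\ell}\pi_t$. This has probability at most $Ct^{-1/(2\ell)}$. The sum of $1/t$ over exceptional times is therefore almost surely finite, and by Kronecker's lemma these times have density zero.

For $\theta^*\in\I$ we have $R_T=\frac12\sum_{t<T}x_t^\top G(\theta^*)^{-1}x_t$. Since $\pi_t$ decreases, $R_T\ge c(\theta^*)\,T^{1-2/\ell}$ at all large times satisfying \eqref{eq:io}. Let $\ell\to\infty$, and note that $R_T=O(T)$.
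\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Write $\PP_{\theta^*}$ for the law with fixed true parameter, and $\PP^{\theta_0}$ for the law $\PP$ started from $\theta_0$. Under $\PP_{\theta^*}$, the rows of $\theta_0-\theta^*$ are independent $\mathcal N(0,P_0)$ vectors, and $P_0\preceq(C/N)I$. By symmetry of the Gaussian density, $\int\PP_{\theta^*}(\cdot)\,d\theta^*=\int\PP^{\theta_0}(\cdot)\,d\theta_0$.

Fix an integer $i\ge1$, and let $\mathcal B_N=\{\sup_t|\theta_t-\theta^*|>1/i\}$. For a small $c'$, the process $\exp(c'N|\theta_t-\theta_0|^2)$ is a $\PP^{\theta_0}$-submartingale. Its mean is at most that of $\exp(c'N|\theta^*-\theta_0|^2)$, which is at most $2$. Doob's and Markov's inequalities give $\PP^{\theta_0}(\mathcal B_N)\le4e^{-4cN}$, with $c$ depending on $i$. By the Cauchy--Schwarz inequality,
\[
\int_{|\theta^*|\le i}\PP_{\theta^*}(\mathcal B_N)\,d\theta^*\le2e^{-2cN}\int\PP^{\theta_0}(|\theta^*|\le i)^{1/2}\,d\theta_0\le Ce^{-2cN}.
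\]
Hence $\sum_Ne^{cN}\PP_{\theta^*}(\mathcal B_N)<\infty$ for almost every $\theta^*$ with $|\theta^*|\le i$. Given $\theta^*\in\I$, choose $i\ge|\theta^*|$ so that the closed ball of radius $1/i$ around $\theta^*$ lies in $\I$. Outside $\mathcal B_N$ we have $\theta_\infty\in\I$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}

With two or more products, greedy least squares pricing can fail to learn only through the boundary of the price set. In the interior, the demand noise itself dislodges every wrong model, although the resulting regret is not bounded by any power of $T$ below one. The proof shows that saddle avoidance arguments can work without a repelling drift.

The results have three limitations. They hold for almost every demand model rather than for every one. They use Gaussian noise, both for the Bayesian embedding and for the strict inequalities in Lemmas~\ref{lem:norm} and~\ref{lem:trans}. They also require the seller to estimate the cross-price effects, since a seller who fits each product separately over a box of prices runs $n$ single-product rules. Removing the first two limitations, and finding the rate at which $R_T/T$ tends to zero, remain open.

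\end{document}
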